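# Separating the Lasserre and Lovász–Schrijver Hierarchies on Hypergraph Independent Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the worst-case guarantees of the Lasserre hierarchy and the Lovász–Schrijver semidefinite hierarchy $LS_+$ for independent sets in 3-uniform hypergraphs. Given $n$ vertices and $O(n^{1+d})$ hyperedges, random sampling finds an independent set of size $\Omega(n^{1-d/2})$. We show that for every $\frac89<d<1$ and $\beta>0$ there is an $\varepsilon>0$ such that any level-$n^\beta$ Lasserre solution of value $(\frac12-\varepsilon)n$ can be rounded, in time $2^{n^\beta}$, to an independent set of size $\Omega(n^{1-d/2+\varepsilon})$. In contrast, for any $\delta>0$, the value $n/2$ can survive $n^{1-d-\delta}$ rounds of $LS_+$ when the sampling bound is optimal up to logarithmic factors. The rounding rests on an entropy argument which finds a large piece of low rank in any dense linear triple system. We also give explicit hypergraphs, with hyperedges of size $O(1/\varepsilon)$, on which a constant Lasserre level has value at most $n^\varepsilon$ while polynomially many rounds of $LS_+$ have value at least $n^{1-\varepsilon}$.

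## 1 Introduction

Chlamtac [5] showed that the third level of the Lasserre hierarchy [13] finds an independent set of size $\Omega(n^\varepsilon)$ in any 3-uniform hypergraph containing one of size $(\frac12-\varepsilon)n$. At this density the earlier semidefinite relaxation of Krivelevich, Nathaniel and Sudakov [12] gives nothing. Chlamtac and Singh [6] later obtained size $n^{\Omega(\gamma^2)}$ at every density $\gamma$.

In [5], this progress is contrasted with the many negative results for the hierarchies of Lovász and Schrijver [16]. Those results concern other problems, so the contrast could be due either to the problem or to the hierarchy. We ask whether it persists when the problem is held fixed. That is, does the Lasserre hierarchy guarantee polynomially larger independent sets than $LS_+$ does?

Previous comparisons have mostly been made on particular instances. Barak et al. [2] showed that a constant Lasserre level solves known Unique Games gap instances which survive a superconstant number of rounds of $LS_+$. Kauers et al. [11] proved results of this kind for Frankl–Rödl graphs. Such a result leaves open whether other instances fool both hierarchies equally. To separate worst-case guarantees one needs a rounding algorithm for all instances, together with an $LS_+$ gap which that algorithm beats. We provide both.

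Our algorithm starts from the tight case identified in [5], in which every vertex is chosen with probability $\frac12$ and the vertices of each hyperedge are pairwise independent. The analysis there gives an independent set of size $\Omega(\sqrt n)$ in this case. We show that level $n^\beta$ gives size $n^{5/9-\beta}$, whereas $n^\beta$ rounds of $LS_+$ cannot guarantee more than $\tilde O(n^{1/2+\beta})$. More generally, from any level-$n^\beta$ solution of value $(\frac12-\varepsilon)n$ on a hypergraph with $m$ hyperedges, where $\varepsilon=\varepsilon(\beta)>0$, we obtain an independent set of size
$$\min\{n^{5/9-\beta},\ n^{3/2+\varepsilon}/\sqrt m\}.$$
For $m=n^{1+d}$ with $\frac89<d<1$, and small $\beta$, this improves polynomially on the bound $\tilde\Omega(n^{3/2}/\sqrt m)$ of [12]. To our knowledge no polynomial improvement was known in this range, even in time $2^{n^\beta}$.

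On the other side, we show that $LS_+$ needs $n^{1-d-o(1)}$ rounds to achieve any such improvement. Our instances are essentially random and may have nearly $n^2$ hyperedges. Earlier $LS_+$ lower bounds for random constraints on three variables [1, 4, 18] reach $n^{3/2-o(1)}$ constraints, which is also where the Lasserre lower bounds for parity constraints stop [20].

Our algorithm takes subexponential time, and we do not know whether a constant level suffices for it. Nor do we know whether $\frac89$ can be lowered to $\frac12$. On individual instances, however, a constant level can be stronger than polynomially many rounds of $LS_+$ by a factor of $n^{1-\varepsilon}$, provided hyperedges of size $O(1/\varepsilon)$ are allowed.

The main new tool is a statement about parity. In a dense linear triple system, many vertices can be expressed through a small set of vertices, each by adding a *bounded* number of triples modulo 2. The proof borrows the entropic Balog–Szemerédi–Gowers argument of Tao [22], the entropy increments of Kaimanovich and Vershik [10], and the idea of conditioning on a sum from the proof of Marton's conjecture by Gowers, Green, Manners and Tao [8]. We do not use the theorem of [8], since it does not bound the number of triples added. Related structure theorems, for vectors in an actual vector space, are known for two-query locally correctable codes [3]. Lovett [17] recently applied additive combinatorics to independent sets in graphs, in a different regime.

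Section 2 defines the relaxations. Section 3 contains the algorithm and its analysis, and Section 4 the integrality gaps for $LS_+$.

## 2 SDP relaxations and preliminaries

Throughout, $n$ is sufficiently large in terms of the fixed parameters, on which implied constants may depend. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. As usual, we ignore numerical precision in solving SDPs.

### 2.1 The Lasserre relaxation

For a hypergraph $H=(V,E)$ with hyperedges of size at most $k$, the system $IS_k(H)$ of [5] has a vector $v_I$ for every $I\subseteq V$ of size at most $k$. It requires that $\|v_\emptyset\|=1$, that $v_I\cdot v_J$ depend only on $I\cup J$, and that $v_e=0$ for every $e\in E$. The SDP MAX-IS$_k(H)$ maximizes $\sum_a\|v_a\|^2$ subject to these constraints. We use the following standard fact (see [14]).

**Lemma 1.** *A solution of $IS_k(H)$ defines, for each $U\subseteq V$ with $|U|\le k$, a distribution on indicator vectors $(x_a)_{a\in U}$ of independent subsets of $U$. It satisfies $\Pr[x_a=1\ \forall a\in I]=\|v_I\|^2$ for all $I\subseteq U$. In particular, these distributions agree on common variables.*

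Write $p_a=\Pr[x_a=1]$. The function $\operatorname{dist}(a,b)=\Pr[x_a\ne x_b]$ satisfies the triangle inequality.

**Definition 2.** A triple $\{a,b,c\}$ is *$\eta$-even* if $x_a+x_b+x_c$ is odd with probability at most $\eta$. A solution for a 3-uniform hypergraph is *tight* if $p_a=\frac12$ for all $a$, and $v_a\cdot v_b=\frac14$ whenever $a\neq b$ lie in a common hyperedge.

Let $\{e_a\}$ be orthonormal vectors orthogonal to all the $v_I$, and define
$$u_a=2(v_a-p_av_\emptyset)+(2p_a-1)e_a .$$
These are unit vectors, and $u_a\cdot u_b=4\operatorname{Cov}(x_a,x_b)$ for $a\ne b$.

**Lemma 3.** *Let $0\le\varepsilon_0\le\frac14$, and let $\{a,b,c\}$ be a hyperedge with $p_a,p_b,p_c\ge\frac12-\varepsilon_0$. Then*
$$\|u_a+u_b+u_c\|^2\le 3+15\varepsilon_0-4\Pr[x_a+x_b+x_c\text{ is odd}].$$
*In particular, in a tight solution every hyperedge is $0$-even.*

*Proof.* The sum $\Sigma=x_a+x_b+x_c$ lies in $\{0,1,2\}$, so $\Sigma^2=2\Sigma-\mathbf 1[\Sigma=1]$. Put $y_i=2p_i-1$ and $y=y_a+y_b+y_c$. Then
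$$\|u_a+u_b+u_c\|^2=4\operatorname{Var}\Sigma+\sum_i y_i^2=3-y^2+\sum_i(y_i^2-2y_i)-4\Pr[\Sigma=1].$$
For $-2\varepsilon_0\le y_i\le1$ we have $y_i^2-2y_i\le5\varepsilon_0$. In a tight solution the left side equals 3 and we may take $\varepsilon_0=0$. □

### 2.2 The Lovász–Schrijver hierarchy

Let $P\subseteq[0,1]^V$ be convex. A point $x$ belongs to $LS_+(P)$ if there is a symmetric *protection matrix* $Y$ with diagonal $x$ such that $Y-xx^{\mathsf T}\succeq0$ and each column $Y_a$ satisfies
$$Y_a\in x_aP,\qquad x-Y_a\in(1-x_a)P .$$
The set $LS_+(P)$ is convex. We write $LS_+^k(H)$ for the result of applying this operator $k$ times to
$$LS_+^0(H)=\Big\{x\in[0,1]^V:\ \sum_{a\in e}x_a\le|e|-1\quad\forall e\in E\Big\}.$$
Its *value* is the maximum of $\sum_ax_a$.

### 2.3 Gaussian vectors and entropy

Let $N(t)$ be the probability that a standard normal variable exceeds $t$. If $N(t)=n^{-\beta}$ and $c\ge1$ is fixed, the usual tail estimates give
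$$N(ct)=\tilde O(n^{-\beta c^2}).\tag{1}$$

We denote entropy by $\mathbb H$ and mutual information by $\mathbb I$. These, as well as relative entropy and $\log_n$, are taken **to base $n$**. We repeatedly use
$$\mathbb H(X\mid T)\ge\mathbb H(X\mid T,U)\ge\mathbb H(X\mid U)-\mathbb H(T\mid U).\tag{2}$$

## 3 Finding large independent sets in 3-uniform hypergraphs

Suppose $H$ has $m\ge n$ hyperedges. Keep each vertex with probability $q$, and delete one vertex from each surviving hyperedge. In expectation at least $qn-q^3m$ vertices remain, which is $\Omega(n^{3/2}/\sqrt m)$ for the best $q$. By Lemma 3, Gaussian rounding does better than this on hyperedges which are far from even. Our task is to do better on the others.

**Theorem 4.** *For every $\beta>0$ there is an $\varepsilon>0$ with the following property. Let $H$ be a 3-uniform hypergraph with $n$ vertices and $m\ge1$ hyperedges, and consider a solution of $IS_{\lceil n^\beta\rceil}(H)$.*

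1. *If its value is at least $(\frac12-\varepsilon)n$, then $H$ has an independent set of size at least $\min\{n^{5/9-\beta},\,n^{3/2+\varepsilon}/\sqrt m\}$.*
2. *If it is tight, then $H$ has an independent set of size at least $n^{5/9-\beta}$.*

*Such a set can be found, with high probability, in time $2^{n^\beta}$.*

Taking $\beta$ small enough that $\frac59-\beta>1-\frac d2$, and decreasing $\varepsilon$ if necessary, gives the following.

**Corollary 5.** *For every $\frac89<d\le2$ and $\beta>0$ there are an $\varepsilon>0$ and a randomized algorithm running in time $2^{n^\beta}$ with the following guarantee. Given a 3-uniform hypergraph with $O(n^{1+d})$ hyperedges which contains an independent set of size $(\frac12-\varepsilon)n$, it finds one of size $\Omega(n^{1-d/2+\varepsilon})$.*

### 3.1 Overview of analysis

In the tight case each hyperedge is a linear equation $x_a+x_b+x_c=0$ over $\mathbb F_2$. As observed in [5], two vertices which complete the same pair are then represented by the same vector. After merging such vertices the hypergraph is *linear*, meaning that two hyperedges share at most one vertex. It therefore has at most $n^2$ hyperedges, and this is the source of the bound $\sqrt n$.

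If there are far fewer than $n^2$ hyperedges, sampling already does better. Otherwise we show that a small set $W$ of variables determines many other variables. We then condition on $W$ and output the vertices which are likely to be 1.

In general the equations hold only with probability $1-\eta$. We can afford to add a bounded number of them, but no more. This dictates the form of our main lemma, in which vertices are identified with basis vectors over $\mathbb F_2$ and a hyperedge with the sum of its vertices.

**Lemma 6.** *For every $0<\beta<1$ there is a constant $K$ such that the following holds for all large $n$. Let $G$ be a linear 3-uniform hypergraph with at most $\nu\le n$ vertices and with $M\ge1$ hyperedges. Then there are vertex sets $W$ and $F$ with*
$$|W|\le n^\beta/2,\qquad |F|\ge n^{-\beta}M^4/\nu^7,$$
*such that for each $a\in F$ there is a set $S\subseteq W$ for which $a+\sum_{w\in S}w$ is a sum of at most $K$ hyperedges.*

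With $M=\nu^{17/9}$, both sampling and Lemma 6 yield about $\nu^{5/9}$ vertices. We prove the lemma in Section 3.3.

### 3.2 Analysis of the rounding

Fix $0<\beta<\frac1{100}$, and let $K$ be given by Lemma 6. Set
$$k=\lceil n^\beta\rceil,\quad J=\lceil1/\beta\rceil,\quad\rho=\frac\beta{20},\quad\eta=16^{-J}\min\Big\{\frac\rho4,\frac1{70K+10}\Big\},\quad\varepsilon_0=\frac\eta{15}.$$
Call a hyperedge *degenerate* if two of its vertices are at distance at most $\rho$. For a set $S\subseteq V$, let $m'(S)$ be the number of hyperedges inside $S$ which are not $\eta$-even, and let $B(a,r)=\{b\in S:\operatorname{dist}(a,b)\le r\}$.

The following procedure is applied to a set $S$ containing no degenerate hyperedge.

> **Parity-Round**$(S)$
>
> 1. For every $W\subseteq V$ with $|W|\le k-3$ and every assignment $\alpha$ to $W$ of positive probability, let $I_\alpha=\{a:\Pr[x_a=1\mid\alpha]>\frac23\}$.
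> 2. Choose $r\in\{\eta,16\eta,\dots,16^{J-1}\eta\}$ and a power of two $f\geq 1$ to maximize the size of
> $$S'=\{a\in S:\ f\le|B(a,r)|<2f,\ \ |B(a,16r)|\le n^\beta|B(a,r)|\}.$$
> 3. Choose a maximal set $C\subseteq S'$ of *centers* at pairwise distances greater than $2r$. Form *clusters* by assigning each $a\in S'$ to a center within distance $2r$.
> 4. Let $G$ be the hypergraph on $C$ consisting of the triples of centers of the $\eta$-even hyperedges inside $S'$.
> 5. Let $m''=m'(S)+2n^{17/9+\beta}$. Keep each cluster independently with probability $q=\sqrt{|S'|/(2m'')}$. For each triple of $G$ whose clusters were all kept, discard one of them. Then delete one vertex from each remaining hyperedge.
> 6. Output the largest of the sets found in steps 1 and 5.

Each $I_\alpha$ is independent, because $\mathbb E[x_a+x_b+x_c\mid\alpha]\le2$ for every hyperedge. Since $4r\le\rho$, every hyperedge inside $S'$ meets three different clusters, so $G$ is 3-uniform.

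**Lemma 7.** *Suppose that $|S|\ge n^{1-2\beta}$, that $p_a\ge\frac25$ for all $a\in S$, and that $S$ contains no degenerate hyperedge. Then Parity-Round$(S)$ returns an independent set of expected size*
$$\tilde\Omega\Big(\min\Big\{n^{5/9-5\beta},\ |S|^{3/2}/\sqrt{m'(S)}\Big\}\Big).$$

*Proof.* For each $a\in S$, the $J$ ratios $|B(a,16r)|/|B(a,r)|$ have product at most $n$, so one of them is at most $n^\beta$. Hence $|S'|=\tilde\Omega(|S|)$. The balls of radius $r$ around the centers are disjoint, so $|C|\le n/f$. Every cluster has at most $2fn^\beta$ vertices.

Suppose first that $G$ has at most $(n/f)^{17/9}$ triples. The expected size of the set found in step 5 is at least
$$q|S'|-q^3\Big(m'(S)+2fn^\beta(n/f)^{17/9}\Big)\ge q|S'|-q^3m''=\frac{q|S'|}2 .$$
This is $\tilde\Omega(|S|^{3/2}/\sqrt{m''})$. It suffices, since $|S|^{3/2}/\sqrt{n^{17/9+\beta}}\ge n^{5/9-4\beta}$.

Now suppose that $G$ has more than $(n/f)^{17/9}$ triples. Each of them is $7r$-even, as $\eta+6r\le7r$. Thus, if $\{a,b,c\}$ and $\{a,b,c'\}$ are triples of $G$, then $\operatorname{dist}(c,c')\le14r$, and so $B(c',r)\subseteq B(c,16r)$. The balls $B(c',r)$ are disjoint and have size at least $f$. It follows that every pair lies in at most $2n^\beta$ triples. A greedy choice therefore gives a linear subhypergraph of $G$ with at least $(n/f)^{17/9}/(6n^\beta)$ triples.

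Apply Lemma 6 to this subhypergraph, with $\nu=n/f$. We obtain $W$ and $F$ with $|F|=\Omega((n/f)^{5/9}n^{-5\beta})$. The set $F^*=\bigcup_{a\in F}B(a,r)$ then has size at least $f|F|=\Omega(n^{5/9-5\beta})$.

Let $b\in B(a,r)$ with $a\in F$. Consider the local distribution on $W$, $a$, $b$ and the at most $K$ triples which express $a$. This involves at most $|W|+3K+2\le k$ variables. By a union bound, $x_b$ equals a fixed parity of variables in $W$, except with probability $(7K+1)r\le\frac1{10}$.

Draw an assignment $\alpha$ to $W$ from its local distribution, and put $\mu=\Pr[x_b=1\mid\alpha]$. We have shown that $\mathbb E\min\{\mu,1-\mu\}\le\frac1{10}$. Whenever $\mu\le\frac23$ we have $\mu\le2\min\{\mu,1-\mu\}$. Therefore
$$\tfrac25\le p_b=\mathbb E\mu\le\Pr[b\in I_\alpha]+\tfrac15 .$$
Summing over $b\in F^*$ shows that some $I_\alpha$ has size at least $|F^*|/5$. □

*Proof of Theorem 4.* We prove the bounds with $n^{5/9-6\beta}$ in place of $n^{5/9-\beta}$, and with running time $n^{O(k)}$. The theorem follows on replacing $\beta$ by a sufficiently small multiple of $\beta$.

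For a tight solution, apply Lemma 7 with $S=V$. Vertices in a common hyperedge are at distance $\frac12$, and $m'(V)=0$ by Lemma 3. This proves part 2.

For part 1, take $\varepsilon=\min\{\varepsilon_0,\beta\eta\}/2$. The set $V_0=\{a:p_a\ge\frac12-\varepsilon_0\}$ has size at least $\varepsilon_0n/2$. Choose a standard Gaussian vector $\zeta$, let $N(t)=n^{-\beta}$, and put
$$S=\{a\in V_0:\zeta\cdot u_a\ge t\},\qquad s=\mathbb E|S|=\Theta(n^{1-\beta}).$$

If a hyperedge inside $V_0$ is not $\eta$-even, Lemma 3 gives $\|u_a+u_b+u_c\|^2\le3(1-\eta)$. By (1), it lies in $S$ with probability $\tilde O(n^{-3\beta/(1-\eta)})$. Hence
$$\mathbb E\,m'(S)\le\bar m:=m\,n^{-3\beta-2\beta\eta}.$$

Next, let $\{a,b,c\}\subseteq V_0$ be a hyperedge with $\operatorname{dist}(a,b)\le\rho$. The event $x_a=x_c=1$ forces $x_b=0$, so it has probability at most $\rho$. Thus
$$\|u_a+u_c\|^2\le2+8\rho-8(\tfrac12-\varepsilon_0)^2\le16\rho .$$
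By (1), both $a$ and $c$ lie in $S$ with probability $\tilde O(n^{-\beta/(4\rho)})=\tilde O(n^{-5})$. So the number $D$ of degenerate hyperedges inside $S$ has expectation $\tilde O(n^{-2})$.

The random variable
$$\Psi=|S|-\frac{s}{4\bar m}\,m'(S)-nD$$
is at most $n$ and has expectation at least $s/2$. With probability at least $s/(4n)$, it is therefore at least $s/4$. In that event $D=0$, $|S|\ge s/4$ and $m'(S)\le4\bar m|S|/s$. Consequently
$$\frac{|S|^3}{m'(S)}\ge\frac{s^3}{64\bar m}=\Omega\Big(\frac{n^{3+2\beta\eta}}m\Big),$$
and Lemma 7 gives the required size. Polynomially many repetitions achieve at least half the expected size with high probability. □

### 3.3 Short derivations in dense linear hypergraphs

We now prove Lemma 6. For a vector $y$ over $\mathbb F_2$, let $\|y\|$ be the least number of hyperedges of $G$ whose sum is $y$, or $\infty$ if there is no such sum. Then $\|y+y'\|$ is a translation-invariant metric, possibly taking the value $\infty$.

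We need a notion of entropy which ignores short distances. For a random vector $Z$, define
$$\mu_r(y)=\Pr[\|Z+y\|\le r],\qquad h_r(Z)=\mathbb E[-\log_n\mu_r(Z)].$$
The quantity $h_r(Z)$ is nonincreasing in $r$ and lies between $0$ and $\mathbb H(Z)$.

**Lemma 8.** *For every $Z$ and $r$ there is a map $\pi$ with $\|Z+\pi(Z)\|\le2r$ which has the following property. If $U$ is any random variable and $\|Z+\phi(U)\|\le2r$ always holds for some function $\phi$, then*
$$\mathbb H(\pi(Z)\mid U)\le h_r(Z)-h_{16r}(Z).$$

*Proof.* Scan the support of $Z$ in decreasing order of $\mu_r$. If $y$ is within distance $2r$ of a previously selected point, let $\pi(y)$ be such a point. Otherwise select $y$ and put $\pi(y)=y$.

The balls of radius $r$ around the selected points are disjoint, so their masses sum to at most 1. Also $\mu_r(\pi(y))\ge\mu_r(y)$. By Gibbs' inequality,
$$\mathbb H(\pi(Z))\le\mathbb E[-\log_n\mu_r(\pi(Z))]\le h_r(Z).$$

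Let $Q_u$ be the union of the fibers of $\pi$ which can occur when $U=u$. It lies within distance $6r$ of $\phi(u)$, so its diameter is at most $12r$. The relative entropy of the conditional law of $\pi(Z)$ given $U=u$, with respect to its unconditional law, is at least $-\log_n\Pr[Z\in Q_u]$. For every $y\in Q_u$ this is at least $-\log_n\mu_{16r}(y)$. Averaging gives $\mathbb I(\pi(Z);U)\ge h_{16r}(Z)$, and the lemma follows by subtraction. □

*Proof of Lemma 6.* Put $\lambda=\log_n(M^4/\nu^7)$ and $\theta=(\beta/12)^2$. We may assume $\lambda>\beta$, since otherwise a single vertex serves as both $F$ and $W$.

**Step 1: a sum which hides its summands.** Let $A_c$ be the set of vertices $a\ne c$ sharing a hyperedge with $c$. For $a\in A_c$, write $a\circ c$ for the third vertex of that hyperedge. The map $a\mapsto a\circ c$ is an involution of $A_c$.

Choose $(c,X_1,X_2)$ uniformly among all triples with $X_1,X_2\in A_c$. By Cauchy–Schwarz there are at least $M^2/\nu$ such triples, so
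$$\varphi:=\mathbb H(c\mid X_1,X_2)\ge\log_n(M^2/\nu^3).$$
Let $c'$ be a conditionally independent copy of $c$ given $(X_1,X_2)$, and put $O=(X_1\circ c',X_2\circ c')$. Then $(c',O)$ has the same law as $(c,X_1,X_2)$, so $\mathbb H(c'\mid O)=\varphi$.

Given $O$, each of $X_1$, $c'$ and $(X_1,X_2)$ determines the other two, by linearity of $G$. Moreover, $O$ and $c$ are independent given $(X_1,X_2)$. Hence
$$\begin{aligned}\mathbb H(X_1\mid O,c)&=\varphi-\mathbb I(X_1,X_2;c\mid O)\\&\ge\varphi-\mathbb I(X_1,X_2;c)\ \ge\ 2\varphi-\log_n\nu\ \ge\ \lambda .\end{aligned}$$
Condition from now on on a value of $c$ for which $\mathbb H(X_1\mid O)\ge\lambda$. Then $X_1$ and $X_2$ are independent and uniform on $A_c$. Their sum is within distance 2 of the sum of the two entries of $O$.

**Step 2: a scale at which adding summands hides little more.** Let $X_1,X_2,\dots$ be independent and uniform on $A_c$, and let $Z_j=X_1+\dots+X_j$. Put $L=2^{\lceil1/\theta\rceil}+1$.

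The function $\sum_{j\le L}h_r(Z_j)$ is nonincreasing in $r$, with values in $[0,L^2]$. So there is an $r=16^i$, with $0\le i\le\lceil L^2/\theta\rceil$, such that
$$h_r(Z_j)-h_{16r}(Z_j)\le\theta\qquad\text{for all }j\le L .$$
Let $\pi_j$ be the map given by Lemma 8 for $Z_j$ and this $r$. Define
$$g_j=\mathbb H(X_1\mid\pi_j(Z_j))\in[0,1].$$
Lemma 8 with $U=O$, together with (2), gives $g_2\ge\lambda-\theta$.

In the sequence $2,3,5,9,\dots,L$, each term $\ell$ is followed by $2\ell-1$. Let $\ell$ be the first term for which $g_{2\ell-1}\le g_\ell+\theta$. It exists because $g$ takes values in $[0,1]$, and its minimality gives $g_\ell\ge g_2$. Write
$$X=X_1,\qquad Y=X_2+\dots+X_\ell,\qquad Y'=X_{\ell+1}+\dots+X_{2\ell-1},$$
$$T=\pi_{2\ell-1}(X+Y+Y').$$

The variable $U=(Y,\pi_\ell(X+Y'))$ determines $X+Y+Y'$ up to distance $2r$. Since $Y$ is independent of $(X,Y')$, we have $\mathbb H(X\mid U)=g_\ell$. By Lemma 8 and (2),
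$$\mathbb H(X\mid T,Y)\ge\mathbb H(X\mid T,U)\ge g_\ell-\theta .$$
The same bound holds with $Y'$ in place of $Y$. As $\mathbb H(X\mid T)=g_{2\ell-1}\le g_\ell+\theta$, we conclude that
$$\mathbb H(X\mid T)\ge\lambda-2\theta,\qquad\mathbb I(X;Y\mid T)+\mathbb I(X;Y'\mid T)\le4\theta .\tag{3}$$

**Step 3: choosing $F$.** For values $x$ of $X$ and $z$ of $T$ which can occur together, let
$$R(y)=\frac{\Pr[Y=y\mid x,z]}{\Pr[Y=y\mid z]},\qquad R'(y')=\frac{\Pr[Y'=y'\mid x,z]}{\Pr[Y'=y'\mid z]},$$
$$\Delta(x,z)=\mathbb E[\log_nR(Y)+\log_nR'(Y')\mid x,z].$$
As a sum of two relative entropies, $\Delta$ is nonnegative. By (3), $\mathbb E\,\Delta(X,T)\le4\theta$.

Let $F_z=\{x:\Delta(x,z)\le4\sqrt\theta\}$, so that $\Pr[X\notin F_T]\le\sqrt\theta$. Conditioning on whether $X\in F_T$ gives
$$\lambda-2\theta\le\mathbb H(X\mid T)\le\log_n2+\sqrt\theta+\log_n\max_z|F_z| .$$
Fix a $z$ attaining the maximum and put $F=F_z$. Then $|F|\ge n^{\lambda-\beta}$, as required.

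Let $x\in F$, and condition on $X=x$ and $T=z$. Since $\mathbb E[1/R(Y)]\le1$, the negative part of $\log_nR(Y)$ has expectation at most $1/\ln n$, and likewise for $R'$. The two positive parts thus have total expectation at most $5\sqrt\theta$. By Markov's inequality, with probability at least $\frac12$,
$$R(Y)\le\Lambda\ \text{ and }\ R'(Y')\le\Lambda,\qquad\text{where }\Lambda=n^{10\sqrt\theta}.\tag{4}$$

**Step 4: choosing $W$.** Put $t=\lceil(L+1)/\theta\rceil$ and $K=4tr$. These are bounded in terms of $\beta$. Let $W$ be a maximal subset of $F$ in which no nonempty subset of size at most $2t$ has a sum of norm at most $K$. By maximality, every $a\in F$ has an expression of the required form. It remains to bound $|W|$.

Let $D=\lceil n^\theta\rceil$, and suppose that $|W|>4D\Lambda$. Form a bipartite multigraph whose two sides are the values of $Y$ and of $Y'$. For each $x\in W$, join $y$ to $y'$ by an edge with label $x$ if this pair satisfies (4) and has positive probability given $x,z$. Give the edge that probability as its weight. Every edge satisfies
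$$\|x+y+y'+z\|\le2r .\tag{5}$$

The total weight is at least $|W|/2>2D\Lambda$. The edges with any one label contribute at most $\Lambda\Pr[Y=y\mid z]$ to the weight at a vertex $y$, and similarly on the other side. Repeatedly delete vertices whose remaining edges carry fewer than $D$ different labels. This removes a total weight of at most $2D\Lambda$. We are left with a nonempty graph in which every vertex meets at least $D$ labels.

Starting from a fixed vertex, at least $(D-t)^t$ sequences of $t$ distinct labels are realized by walks. They give at least $(D-t)^t/t!>n^L$ different label sets, while there are at most $n^L$ possible endpoints. Hence two walks with different label sets have the same endpoint. (This way of counting walks is standard for even covers; compare [19].)

Add (5) over both walks. The terms $z$, $y$ and $y'$ cancel, leaving the sum of the symmetric difference of the label sets. This is a nonempty subset of $W$, of size at most $2t$, whose sum has norm at most $4tr=K$. That contradicts the choice of $W$. Therefore $|W|\le4D\Lambda\le n^\beta/2$. □

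## 4 Integrality gaps for $LS_+$

### 4.1 Three-uniform hypergraphs

**Theorem 9.** *Fix $0<d<1$ and $0<\delta<1-d$. There are 3-uniform hypergraphs $H$ with $n$ vertices, $O(n^{1+d})$ hyperedges and independence number $\tilde O(n^{1-d/2})$ such that*
$$(\tfrac12,\dots,\tfrac12)\in LS_+^k(H)\qquad\text{for some }k\ge n^{1-d-\delta}.$$
*Moreover, all off-diagonal entries of the protection matrix of this point can be taken to be $\frac14$.*

Together with Theorem 4, this gives the separation.

**Corollary 10.** *Fix $\frac89<d<1$, $\beta>0$ and $0<\delta<1-d$. Consider 3-uniform hypergraphs with $O(n^{1+d})$ hyperedges on which a given relaxation has value at least $n/2$. For level $\lceil n^\beta\rceil$ of the Lasserre hierarchy, all of them have independence number $\Omega(n^{1-d/2+\varepsilon})$, where $\varepsilon=\varepsilon(d,\beta)>0$. For $n^{1-d-\delta}$ rounds of $LS_+$, some have independence number $\tilde O(n^{1-d/2})$.*

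Taking $d=1-2\beta$ and $\delta=\beta$ in Theorem 9 also gives the bound $\tilde O(n^{1/2+\beta})$ for the tight case which was stated in the introduction.

As in [1, 4], we exhibit a family of partial assignments which is closed under conditioning. To define it we use the predimension of Hrushovski [9],
$$\partial(X)=|X|-e(X),$$
where $e(X)$ is the number of hyperedges inside $X$. This function is submodular.

**Lemma 11.** *Let $H$ be 3-uniform, let $0<c\le1$ and $2\le s\le n$, and suppose that $\partial(X)\ge c|X|$ whenever $|X|\le s$. Then $(\frac12,\dots,\frac12)\in LS_+^k(H)$ for $k=\lfloor cs/2\rfloor$. If also $\partial(X)\ge2$ whenever $2\le|X|\le s$, then the protection matrix can be taken to have off-diagonal entries $\frac14$.*

*Proof.* In this proof we consider only sets of size at most $s$. Call $A$ a *flat of rank $j\le k$* if $\partial(A)=j$ and $\partial(X)>j$ for all $X\supsetneq A$. The empty set is a flat of rank 0. Every set with $\partial\le k$ has size at most $s/2$.

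Let $A$ be a flat of rank $j<k$, and consider the sets $X\supsetneq A$ with $\partial(X)=j+1$. They include $A\cup\{a\}$ for every $a\notin A$. If two of them share a vertex outside $A$, then
$$\partial(X\cup X')\le\partial(X)+\partial(X')-\partial(X\cap X')\le j+1 .$$
Hence the maximal ones have the form $A\cup B$, where the *blocks* $B$ partition $V\setminus A$. Each $A\cup B$ is a flat of rank $j+1$.

Fix a block $B$, and consider the hyperedges contained in $A\cup B$ but not in $A$. Since $A$ is a flat, any $i\ge1$ of them cover at least $i+1$ vertices of $B$. This implies that $B$ has a 2-coloring in which each of these hyperedges sees both colors inside $B$ [15].

For completeness, we recall the linear-algebra argument for this fact (compare [21]). There is a nonzero real function on the covered vertices of $B$ which sums to zero on each of the hyperedges. Color its support by sign. Every hyperedge meeting the support sees both colors, and we continue with the remaining hyperedges, which avoid the support.

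Call an assignment $\sigma:A\to\{0,1\}$ *legal* if no hyperedge inside $A$ is all ones. The coloring of $B$ and its complement both extend any legal $\sigma$ to a legal assignment on $A\cup B$.

Let $x^{A,\sigma}$ equal $\sigma$ on $A$ and $\frac12$ elsewhere. We claim that $x^{A,\sigma}\in LS_+^{k-j}(H)$ for every flat $A$ of rank $j$ and every legal $\sigma$. We use downward induction on $j$. No hyperedge has exactly one vertex outside a flat, so the claim holds for $j=k$.

For $j<k$, extend $\sigma$ to a random $\xi\in\{0,1\}^V$ by choosing, independently for each block, its coloring or the complement with equal probability. Take $Y=\mathbb E[\xi\xi^{\mathsf T}]$. Then $\mathbb E\xi=x^{A,\sigma}$, and the semidefinite constraint holds.

Conditioning on $\xi_a$ for $a\in B$ fixes $B$ and leaves the other blocks unbiased. The conditional mean is $x^{A\cup B,\sigma'}$ for a legal $\sigma'$, and it lies in $LS_+^{k-j-1}(H)$ by induction. For $a\in A$ the conditional mean is $x^{A,\sigma}$ itself, which is an average of two such points. This proves the claim.

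The lemma is the case $A=\emptyset$. Under the additional hypothesis, the blocks for this flat are singletons. □

*Proof of Theorem 9.* Take a random 3-uniform hypergraph on $2n$ vertices with hyperedge probability $p=n^{d-2}$. With high probability it has $O(n^{1+d})$ hyperedges. By a union bound, its independence number is with high probability $O(\sqrt{(\log n)/p})$.

Put $s=n^{1-d-\delta/2}$ and $c=\delta/8$. For $j\le s$ we have $j^2p<1$. The probability that some $j$ vertices contain at least $(1-c)j$ hyperedges is therefore at most
$$(6n/j)^j\,(j^2p)^{(1-c)j}\le(6nsp\cdot p^{-c})^j\le(6n^{-\delta/4})^j .$$
So with high probability $\partial(X)\ge c|X|$ whenever $|X|\le s$.

A set $X$ with $2\le|X|\le s$ and $\partial(X)\le1$ must then have size $j\le1/c$. For each such $j$, the expected number of these sets is $O(n^jp^{j-1})=o(n)$. Delete their vertices, retain $n$ of the remaining vertices, and apply Lemma 11. □

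### 4.2 A nearly linear separation at a constant level

For even $h\ge2$ and $n$ a power of two, let $H_h$ have vertex set $\mathbb F_2^{\log_2n}$. Its hyperedges are the sets with zero sum and size $4,6,\dots,$ or $2h$. In particular, $H_2$ is 4-uniform, and its independent sets are the Sidon sets.

**Theorem 12.** *The value of MAX-IS$_{2h}(H_h)$ is $O(n^{1/h})$. For every $k$, the value of $LS_+^k(H_h)$ is at least $n/(2(k+1)^{2h-2})$.*

For $h>1/\varepsilon$ and $k=\lfloor n^{\varepsilon/(2h)}\rfloor$, the first value is at most $n^\varepsilon$ and the second is at least $n^{1-\varepsilon}$.

*Proof.* The upper bound is the usual counting of distinct sums. If two different $h$-sets $A,A'$ have the same sum, their symmetric difference is a hyperedge, so $v_A\cdot v_{A'}=0$. Let $w_g$ be the sum of $v_A$ over the $h$-sets with sum $g$. Then
$$\|w_g\|^2=\sum_A\|v_A\|^2=w_g\cdot v_\emptyset\le\|w_g\|,$$
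so this quantity is at most 1.

Let $\tilde{\mathbb E}$ be the linear functional on polynomials of degree at most $2h$, modulo $x_a^2=x_a$, which sends $\prod_{a\in I}x_a$ to $\|v_I\|^2$. With $\Sigma=\sum_ax_a$, summing over $g$ gives $\tilde{\mathbb E}\binom\Sigma h\le n$.

A nonnegative univariate polynomial is a sum of squares. So $\tilde{\mathbb E}$ respects every inequality of degree $h$ in $\Sigma$ which holds on the whole real line. As $h$ is even, these include
$$\Sigma^h\le2\,h!\binom\Sigma h+O(1)\qquad\text{and}\qquad\Sigma^h\ge\tau^h+h\tau^{h-1}(\Sigma-\tau).$$
Taking $\tau=\tilde{\mathbb E}\Sigma$ gives $\tau^h=O(n)$.

For the lower bound we use an induction in the style of Feige and Krauthgamer [7]. Let $\Delta=(k+1)^{2h-2}$ and $q_j=1/(2\Delta-j)$. Then $(\Delta+1)q_j\le1$ for $j\le k$. Call $x\ge0$ *$j$-admissible* if there is an independent set $A$, with $|A|\le j$, such that:

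- $x_a=1$ for $a\in A$, and $x_a\le q_j$ for $a\notin A$;
- $x_a=0$ whenever $A\cup\{a\}$ is not independent.

We show by downward induction on $j$ that such an $x$ lies in $LS_+^{k-j}(H_h)$. The case $j=k$ follows from $q_k\le\frac12$.

Let $j<k$. Say that distinct $a,b\notin A$ *conflict* if some hyperedge $e$ satisfies $\{a,b\}\subseteq e\subseteq A\cup\{a,b\}$. The vertex $a$ and the set $e\cap A$ determine $b$, so each vertex has at most $\Delta$ conflicts.

Put $Y_{aa}=x_a$, put $Y_{ab}=0$ for conflicting pairs, and put $Y_{ab}=x_ax_b$ otherwise. The matrix $Y-xx^{\mathsf T}$ is diagonally dominant, hence positive semidefinite.

When $x_a>0$, the vector $Y_a/x_a$ is $(j+1)$-admissible, with the set $A\cup\{a\}$. When $x_a<1$, the vector $(x-Y_a)/(1-x_a)$ is $(j+1)$-admissible with the set $A$, because $q_j/(1-q_j)=q_{j+1}$. This completes the induction.

Finally, the constant vector $q_0$ is $0$-admissible and has value $n/(2\Delta)$. □

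## References

[1] M. Alekhnovich, S. Arora, and I. Tourlakis. *Towards strong nonapproximability results in the Lovász–Schrijver hierarchy.* In Proceedings of STOC, 2005.

[2] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. *Hypercontractivity, sum-of-squares proofs, and their applications.* In Proceedings of STOC, 2012.

[3] A. Bhattacharyya, Z. Dvir, S. Saraf, and A. Shpilka. *Tight lower bounds for 2-query LCCs over finite fields.* In Proceedings of FOCS, 2011.

[4] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi. *Rank bounds and integrality gaps for cutting planes procedures.* Theory of Computing, vol. 2, 2006.

[5] E. Chlamtac. *Approximation algorithms using hierarchies of semidefinite programming relaxations.* In Proceedings of FOCS, 2007.

[6] E. Chlamtac and G. Singh. *Improved approximation guarantees through higher levels of SDP hierarchies.* In Proceedings of APPROX, 2008.

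[7] U. Feige and R. Krauthgamer. *The probable value of the Lovász–Schrijver relaxations for maximum independent set.* SIAM Journal on Computing, vol. 32, 2003.

[8] W. T. Gowers, B. Green, F. Manners, and T. Tao. *On a conjecture of Marton.* Annals of Mathematics, vol. 201, 2025.

[9] E. Hrushovski. *A new strongly minimal set.* Annals of Pure and Applied Logic, vol. 62, 1993.

[10] V. Kaimanovich and A. Vershik. *Random walks on discrete groups: boundary and entropy.* Annals of Probability, vol. 11, 1983.

[11] M. Kauers, R. O'Donnell, L.-Y. Tan, and Y. Zhou. *Hypercontractive inequalities via SOS, and the Frankl–Rödl graph.* arXiv:1212.5324.

[12] M. Krivelevich, R. Nathaniel, and B. Sudakov. *Approximating coloring and maximum independent sets in 3-uniform hypergraphs.* Journal of Algorithms, vol. 41, 2001.

[13] J. B. Lasserre. *An explicit exact SDP relaxation for nonlinear 0-1 programs.* In Proceedings of IPCO, 2001.

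[14] M. Laurent. *A comparison of the Sherali–Adams, Lovász–Schrijver and Lasserre relaxations for 0-1 programming.* Mathematics of Operations Research, vol. 28, 2003.

[15] L. Lovász. *A generalization of Kőnig's theorem.* Acta Mathematica Academiae Scientiarum Hungaricae, vol. 21, 1970.

[16] L. Lovász and A. Schrijver. *Cones of matrices and set-functions and 0-1 optimization.* SIAM Journal on Optimization, vol. 1, 1991.

[17] S. Lovett. *Approximating independent sets using additive combinatorics.* arXiv:2610.25047.

[18] R. Mori and D. Witmer. *Lower bounds for CSP refutation by SDP hierarchies.* arXiv:1610.03029.

[19] A. Naor and J. Verstraëte. *Parity check matrices and product representations of squares.* Combinatorica, vol. 28, 2008.

[20] G. Schoenebeck. *Linear level Lasserre lower bounds for certain k-CSPs.* In Proceedings of FOCS, 2008.

[21] P. D. Seymour. *On the two-colouring of hypergraphs.* Quarterly Journal of Mathematics, vol. 25, 1974.

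[22] T. Tao. *Sumset and inverse sumset theory for Shannon entropy.* Combinatorics, Probability and Computing, vol. 19, 2010.
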